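\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{Heavy tails in homogenized stochastic gradient descent\\ via Jensen's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao and Keller-Ressel showed that each rescaled principal component of homogenized stochastic gradient descent dominates a Pearson diffusion in convex order, and deduced that the process is asymptotically heavy-tailed. Here, we give a short proof of their comparison theorem. We represent both processes by linear equations driven by one array of Brownian motions. In this representation the Pearson diffusions are the conditional expectation of the homogenized process given a part of the array, so the theorem is an instance of Jensen's inequality. No backward equation, time discretization or approximation of convex functions is needed. We also prove their upper and lower bounds for the tail-index by direct computation.
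\end{abstract}

\section{Introduction}
Parameters trained by stochastic gradient descent (SGD) can develop heavy tails even when the data have none. \citet{GSZ2021} and \citet{HM2021} attribute this to the multiplicative nature of the gradient noise. A quantitative account has been given by \citet{JK2024} for homogenized stochastic gradient descent (hSGD), the diffusion model of \citet{Paquette2022} and \citet{Mori2022}. Their main theorem states that the rescaled principal components of hSGD dominate certain Pearson diffusions in convex order. It yields an explicit upper bound for the asymptotic tail-index, to which they add a lower bound. Heavy tails in related diffusion models are studied by \citet{SP2026}.

The proof of the comparison in \citet{JK2024} follows the scheme of \citet{EJS1998} and \citet{BR2007}: one shows that the smaller process propagates convexity, and then evaluates the solution of its backward equation along the larger process. A second route, due to \citet{LP2022}, is to propagate convexity through an Euler scheme and pass to the limit. Both methods are designed for general coefficients. Here, we use a special feature of hSGD, namely that its noise variance is a sum of squares of affine functions. Giving each square its own Brownian motion makes the equation linear, and in a linear equation the unwanted noise can be averaged out.

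\subsection{Our contribution}
The comparison theorem and the two bounds are due to \citet{JK2024}.\footnote{Theorems~\ref{thm:comparison}, \ref{thm:upper} and~\ref{thm:lower} carry the same numbers as in the arXiv version of February 2024, to which all our references point.} What we add concerns their proofs:
\begin{itemize}
\item We construct an explicit coupling under which the Pearson diffusions are a conditional expectation of the rescaled hSGD. This proves the comparison for all convex functions at once, and for the whole vector as well as for its components. The complete argument is in Section~\ref{sec:comparison}.
\item We obtain the upper bound for the tail-index from a lognormal moment. The stationary law of the Pearson diffusion, and convergence to it, are not used.
\item We obtain the lower bound from It\^o's formula for $|y|^p$. This is the original Lyapunov argument in a shorter form, which needs no external stability theorem.
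\end{itemize}
The ingredients of the coupling have precedents, which are credited in Section~\ref{sec:discussion}.

\section{Background}
\subsection{Empirical risk minimization}
Given a design matrix $A\in\R^{n\times d}$, responses $b\in\R^n$ and a penalty $\delta\ge0$, the objective is the ridge regression risk
\[
f(x)=\frac1{2n}|Ax-b|^2+\frac\delta2|x|^2,\qquad x\in\R^d,
\]
where $|\cdot|$ is the Euclidean norm. We keep the standing assumption of \citet{JK2024}.

\begin{assumption}\label{ass}
The singular values $\lambda_1\ge\dots\ge\lambda_d$ of $A$ are positive, and the equation $Ax=b$ has no solution.
\end{assumption}

\subsection{Homogenized stochastic gradient descent}
For learning rate $\gamma>0$ and batch size $B\ge1$, put $\kappa=\gamma^2/(n^2B)$. Then hSGD is the solution of the stochastic differential equation (SDE)
\begin{equation}\tag{hSGD}\label{hsgd}
dX_t=-\gamma\nabla f(X_t)\,dt+\sqrt\kappa\,|AX_t-b|\,(A^\top A)^{1/2}\,dW_t,
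\end{equation}
with $W$ a standard Brownian motion in $\R^d$. We take $X_0$ to be an arbitrary deterministic point. Random initial values are handled by conditioning; see Supplement~\ref{sm:initial}.

Write $A^\top A=Q\Sigma^2Q^\top$ with $Q$ orthogonal and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and let $x^*=(A^\top A)^{-1}A^\top b$. The principal components $Y_t=Q^\top(X_t-x^*)$ satisfy\footnote{The change of variables is carried out in Supplement~\ref{sm:coordinates}.}
\begin{equation}\label{eq:Y}
dY_t=-\gamma\Big(\frac1n\Sigma^2Y_t+\delta Y_t-\alpha\Big)dt+\sqrt{\kappa\,(|\Sigma Y_t|^2+\beta)}\;\Sigma\,dw_t,
\end{equation}
where $\alpha=-\delta Q^\top x^*$, $\beta=|Ax^*-b|^2>0$, and $w=Q^\top W$ is again a standard Brownian motion.

Besides It\^o calculus, we use two textbook facts (cf.\ \citet{KS1991}, Sections 3.3, 5.2 and 5.3).
\begin{itemize}
\item An SDE with globally Lipschitz coefficients and a deterministic starting point has a strong solution, which is unique pathwise and in law. The supremum of its norm over a bounded time interval has moments of all orders. This applies to \eqref{hsgd} and to \eqref{eq:Y}--\eqref{eq:pearson}, \eqref{eq:U} and \eqref{eq:Uhat}.
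\item (L\'evy's characterization.) Continuous local martingales $w^1,\dots,w^d$ that start at $0$ and satisfy $\langle w^i,w^k\rangle_t=t\,\mathbf 1_{\{i=k\}}$ form a standard Brownian motion in $\R^d$.
\end{itemize}

\subsection{Heavy tails}
Heaviness of tails in the long run is measured by the moments that remain bounded.

\begin{definition}
The \emph{asymptotic tail-index} of $X$ is
\[
\eta=\sup\Big\{p\ge0:\ \limsup_{t\to\infty}\E[|X_t|^p]<\infty\Big\}.
\]
\end{definition}

Since $|Y_t|=|X_t-x^*|$, the processes $X$ and $Y$ have the same asymptotic tail-index.

\subsection{Pearson diffusions}
For $i=1,\dots,d$ define
\[
\theta_i=\gamma\Big(\frac{\lambda_i^2}n+\delta\Big),\qquad
\mu_i=\frac{\gamma\lambda_i\alpha_i}{\theta_i\sqrt\beta},\qquad
a_i=\frac{\gamma\lambda_i^4}{2nB(\lambda_i^2+n\delta)},\qquad
c_i=\sqrt{2\theta_ia_i}=\sqrt\kappa\,\lambda_i^2 .
\]
By \eqref{eq:Y}, the rescaled process $Z=\Sigma Y/\sqrt\beta$ solves
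\begin{equation}\label{eq:Z}
dZ^i_t=-\theta_i(Z^i_t-\mu_i)\,dt+c_i\sqrt{1+|Z_t|^2}\,dw^i_t .
\end{equation}
It is to be compared with the solution of the decoupled system
\begin{equation}\label{eq:pearson}
d\hat Z^i_t=-\theta_i(\hat Z^i_t-\mu_i)\,dt+c_i\sqrt{1+(\hat Z^i_t)^2}\,dw^i_t
\end{equation}
started from the same point $z=Z_0=\hat Z_0$. The $\hat Z^i$ are independent \emph{Pearson diffusions} (cf.\ \citet{FS2008}). Nothing from their theory will be needed.

\section{Theoretical results}
\subsection{Comparison to Pearson diffusions}\label{sec:comparison}

\begin{theorem}\label{thm:comparison}
Let $Z$ and $\hat Z$ solve \eqref{eq:Z} and \eqref{eq:pearson} with $Z_0=\hat Z_0$. For every $t\ge0$ and every convex $G:\R^d\to\R$,
\begin{equation}\label{eq:order}
\E[G(Z_t)]\ge\E[G(\hat Z_t)],
\end{equation}
where the value $+\infty$ is allowed on either side. In particular, for $i=1,\dots,d$,
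\[
\E[g(Z^i_t)]\ge\E[g(\hat Z^i_t)]
\qquad\text{and}\qquad
\E[|Z^i_t|^p]\ge\E[|\hat Z^i_t|^p]
\]
for every convex $g:\R\to\R$ and every $p\ge1$.
\end{theorem}

The statement involves only the law of $Z$ and the law of $\hat Z$, so we may couple the two processes as we please. Take independent real Brownian motions $W^{ij}$, $1\le i\le d$, $0\le j\le d$, with augmented natural filtration $(\cF_t)$. Let $U$ and $\hat U$ start at $z$ and solve the linear SDEs
\begin{align}
dU^i_t&=-\theta_i(U^i_t-\mu_i)\,dt+c_i\Big(dW^{i0}_t+U^i_t\,dW^{ii}_t+\sum_{j\ne0,i}U^j_t\,dW^{ij}_t\Big),\label{eq:U}\\
d\hat U^i_t&=-\theta_i(\hat U^i_t-\mu_i)\,dt+c_i\Big(dW^{i0}_t+\hat U^i_t\,dW^{ii}_t\Big).\label{eq:Uhat}
\end{align}

\begin{lemma}\label{lem:law}
$U$ has the law of $Z$, and $\hat U$ has the law of $\hat Z$.
\end{lemma}

\begin{proof}
The continuous local martingales
\[
\tilde w^i_t=\int_0^t\frac{dW^{i0}_s+\sum_{j=1}^dU^j_s\,dW^{ij}_s}{\sqrt{1+|U_s|^2}}
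\]
have quadratic variation $t$. Their covariations vanish, since different $i$ use different rows of the array. Hence $\tilde w$ is a standard Brownian motion, and \eqref{eq:U} is equation \eqref{eq:Z} driven by $\tilde w$. Uniqueness in law gives the first claim. For the second, use $d\tilde w^i=(dW^{i0}+\hat U^i\,dW^{ii})/\sqrt{1+(\hat U^i)^2}$ instead.
\end{proof}

Let $\cG$ be the completed $\sigma$-field generated by the entire paths of the Brownian motions that occur in \eqref{eq:Uhat}, that is, by $W^{i0}$ and $W^{ii}$ for $i=1,\dots,d$.

\begin{lemma}\label{lem:projection}
$\E[U_t\mid\cG]=\hat U_t$ for every $t\ge0$.
\end{lemma}

\begin{proof}
Fix $i$. The difference $D=U^i-\hat U^i$ starts at $0$ and satisfies
\[
dD_t=D_t\,(-\theta_i\,dt+c_i\,dW^{ii}_t)+c_i\sum_{j\ne0,i}U^j_t\,dW^{ij}_t .
\]
We solve this equation by variation of constants. Put
\begin{equation}\label{eq:Phi}
\Phi_t=\exp\big(c_iW^{ii}_t-(\theta_i+c_i^2/2)\,t\big).
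\end{equation}
Then $d\Phi_t^{-1}=\Phi_t^{-1}\big((\theta_i+c_i^2)\,dt-c_i\,dW^{ii}_t\big)$, and the product rule for $\Phi^{-1}D$ gives
\begin{equation}\label{eq:decomposition}
U^i_t=\hat U^i_t+c_i\Phi_t\sum_{j\ne0,i}\int_0^t\Phi_s^{-1}U^j_s\,dW^{ij}_s .
\end{equation}
The variables $\hat U^i_t$ and $\Phi_t$ are $\cG$-measurable and square-integrable. So it suffices to show that each integral in \eqref{eq:decomposition} is square-integrable with conditional mean zero given $\cG$.

Its integrand is adapted, and lies in $L^2([0,t]\times\Omega)$ by the Cauchy--Schwarz inequality. By construction of the It\^o integral, the integral is therefore an $L^2$-limit of finite sums of terms $H\,(W^{ij}_v-W^{ij}_u)$, with $u<v$ and $H$ bounded and $\cF_u$-measurable. As $j\ne0,i$, the increment $W^{ij}_v-W^{ij}_u$ is independent of $\cF_u\vee\cG$. Each term thus has conditional mean zero given $\cG$, and so has the limit.
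\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
A convex function has an affine minorant, so all expectations below exist in $(-\infty,\infty]$. By the two lemmas and the conditional Jensen inequality,
\[
\E[G(Z_t)]=\E[G(U_t)]\ge\E\big[G(\E[U_t\mid\cG])\big]=\E[G(\hat U_t)]=\E[G(\hat Z_t)].
\]
The remaining claims are the cases $G(x)=g(x_i)$ and $G(x)=|x_i|^p$.
\end{proof}

\subsection{Upper bound for the asymptotic tail-index}
Let $p>1+1/a_1$, and let $\Phi$ be given by \eqref{eq:Phi} with $i=1$. Variation of constants in \eqref{eq:Uhat} yields
\[
\hat U^1_t=\Phi_t\Big(z_1+\theta_1\mu_1\int_0^t\Phi_s^{-1}\,ds+c_1\int_0^t\Phi_s^{-1}\,dW^{10}_s\Big).
\]
The process $\Phi$ is a function of $W^{11}$, which is independent of $W^{10}$. Given $W^{11}$, the variable $\hat U^1_t$ is therefore Gaussian with variance
\[
v_t=c_1^2\int_0^t(\Phi_t/\Phi_s)^2\,ds .
\]
For $t\ge1$ we have $v_t\ge(\Phi_t/\Phi_1)^2\,v_1$, and the lognormal variable $\Phi_t/\Phi_1$ is independent of $v_1>0$.

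If $N$ is standard normal, then $m\mapsto\E[|m+\sqrt v\,N|^p]$ is convex and even, hence at least $v^{p/2}\,\E[|N|^p]$. Combining this with Theorem~\ref{thm:comparison} and Lemma~\ref{lem:law}, we get for $t\ge1$
\begin{equation}\label{eq:growth}
\E[|Z^1_t|^p]\ge\E[|\hat U^1_t|^p]\ge C\,\E[(\Phi_t/\Phi_1)^p]
=C\exp\Big(p\,\theta_1\big(a_1(p-1)-1\big)(t-1)\Big),
\end{equation}
where $C=\E[|N|^p]\,\E[v_1^{p/2}]>0$ and we used $c_1^2/2=\theta_1a_1$. By the choice of $p$, the right-hand side tends to infinity with $t$. Since $|Y_t|\ge\sqrt\beta\,|Z^1_t|/\lambda_1$, so does $\E[|Y_t|^p]$. This holds for every $p>1+1/a_1$, and we have proved the following.

\begin{theorem}\label{thm:upper}
For every learning rate $\gamma>0$, the asymptotic tail-index of \eqref{hsgd} satisfies
\[
\eta\le\eta^*:=1+\frac1{a_1}=1+\frac{2nB(\lambda_1^2+n\delta)}{\gamma\lambda_1^4}.
\]
\end{theorem}

\subsection{Lower bound for the asymptotic tail-index}
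Define
\[
\eta_*=\eta^*-\frac{\sum_{i=2}^d\lambda_i^2}{\lambda_1^2},
\qquad
\overline\gamma=\frac{2nB(\lambda_1^2+n\delta)}{\lambda_1^2\,\tr\Sigma^2},
\]
and assume $\gamma<\overline\gamma$. Then $\eta_*-2=(\overline\gamma/\gamma-1)\tr\Sigma^2/\lambda_1^2>0$, so we can fix $p\in(2,\eta_*)$. The function $V(y)=|y|^p$ is of class $C^2$. If $\cL$ denotes the generator of \eqref{eq:Y}, then $\cL V(0)=0$, and for $y\ne0$
\[
\frac{\cL V(y)}{p|y|^{p-2}}
=-\frac\gamma n|\Sigma y|^2-\gamma\delta|y|^2+\gamma\,\alpha\cdot y
+\frac\kappa2\big(|\Sigma y|^2+\beta\big)\Big(\tr\Sigma^2+(p-2)\frac{|\Sigma y|^2}{|y|^2}\Big).
\]
We apply $|\Sigma y|\le\lambda_1|y|$ in the second term and in the last quotient. With $r=\frac\kappa2(\tr\Sigma^2+(p-2)\lambda_1^2)$, the right-hand side is then at most
\[
-\varepsilon|\Sigma y|^2+\gamma|\alpha||y|+r\beta,
\qquad\text{where}\quad
\varepsilon=\frac{\theta_1}{\lambda_1^2}-r=\frac{\kappa\lambda_1^2}2\,(\eta_*-p)>0 .
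\]
The second expression for $\varepsilon$ follows from $\theta_1=\kappa\lambda_1^4/(2a_1)$. Put $k=p\varepsilon\lambda_d^2/2$. As $|\Sigma y|\ge\lambda_d|y|$, there is a finite constant $K\ge0$ such that
\[
\cL V(y)\le-2k|y|^p+p\gamma|\alpha||y|^{p-1}+pr\beta|y|^{p-2}\le K-kV(y)
\qquad\text{for all }y\in\R^d .
\]
Now apply It\^o's formula to $e^{kt}V(Y_t)$. The stochastic integral has mean zero, because its integrand grows polynomially in $Y$. Hence
\begin{equation}\label{eq:bounded}
\E[|Y_t|^p]\le e^{-kt}|Y_0|^p+K/k\qquad\text{for all }t\ge0 .
\end{equation}
Thus $\eta\ge p$, and letting $p\uparrow\eta_*$ proves the following.

\begin{theorem}\label{thm:lower}
If $\gamma<\overline\gamma$, the asymptotic tail-index of \eqref{hsgd} satisfies
\[
\eta\ge\eta_*=1+\frac{2nB(\lambda_1^2+n\delta)}{\gamma\lambda_1^4}-\frac{\sum_{i=2}^d\lambda_i^2}{\lambda_1^2}.
\]
\end{theorem}

\subsection{Discussion of the proofs}\label{sec:discussion}
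The proof of the comparison theorem in \citet{JK2024} has four parts:
\begin{enumerate}
\item regularity of the solution of the backward Kolmogorov equation;
\item propagation of convexity, shown with an Euler scheme, its convergence, and the theorem of \citet{Strassen1965};
\item a submartingale argument, with uniform integrability supplied by the theory of polynomial processes;
\item approximation of a general convex function by smooth Lipschitz ones.
\end{enumerate}
None of these is used in Section~\ref{sec:comparison}. Their place is taken by the identity \eqref{eq:decomposition}, and the convex function appears only in the last line.

One can also deduce \eqref{eq:order}, for $G$ of polynomial growth, from Theorem~1 of \citet{LP2022}, because the diffusion matrix of \eqref{eq:pearson} is diagonal with nonnegative convex entries. We therefore do not claim the vector form of the inequality as new. That route avoids the backward equation, but it needs an induction on convexity along the Euler scheme, the convergence of the scheme, and an approximation to reach general $G$. See \citet{JP2023} for the same method in dimension one. Recently, \citet{BLU2026} gave an elementary proof of propagation of convexity for scalar martingale diffusions, by iterating the resolvent and passing to a limit. Our argument does not need that property at all. On the other hand, the methods just mentioned cover far more general coefficients, whereas ours depends on the quadratic form of the noise variance.

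Several of the ideas we combine are classical. Trading $\sqrt{1+x^2}\,dw$ for $dW^0+x\,dW^1$ is the device by which \citet{ADY1997} prove and extend the identity of \citet{Bougerol1983}; \citet{Assiotis2018} gives a matrix version. Couplings were used for the convex comparison of scalar diffusions by \citet{Hajek1985} and \citet{Hobson1998}. \citet{BY2009} reduce a convex ordering to Jensen's inequality by passing to a richer noise, in their case a Brownian sheet. The fact that conditioning removes integrals against independent noise is standard in filtering (cf.\ \citet{BC2009}). What we have not seen before is the observation that the linearized hSGD projects exactly onto the linearized Pearson system.

As for the bounds, $\eta^*$ is the positive root of $\E[\Phi_1^p]=1$ (with $i=1$). So \eqref{eq:growth} is an elementary instance of the mechanism of \citet{Kesten1973} and \citet{Goldie1991}, which \citet{GSZ2021} and \citet{HM2021} apply to discrete SGD. The lower bound rests on the same drift estimate as in \citet{JK2024}, who insert it into a stability theorem of \citet{LMY2019}. We have only shortened the estimate and written out the standard conclusion \eqref{eq:bounded}.

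\section{Conclusion}
Homogenized SGD for ridge regression has the law of a linear SDE. Averaging out the Brownian motions through which its components interact leaves exactly the independent Pearson diffusions, and this accounts for the convex order between the two processes. Together with two moment computations, it gives all three theorems of \citet{JK2024} from basic It\^o calculus. As in that work, the results concern the diffusion model; we refer to their experiments for its agreement with the discrete SGD iterates.

\appendix
\section{Supplementary material}

\subsection{Principal components}\label{sm:coordinates}
Let $x=x^*+Qy$. The normal equation $A^\top(Ax^*-b)=0$ gives
\[
|Ax-b|^2=|\Sigma y|^2+\beta,
\qquad
Q^\top\nabla f(x)=\frac1n\Sigma^2y+\delta y+\delta Q^\top x^*,
\]
and $\beta>0$ by Assumption~\ref{ass}. Moreover, $Q^\top(A^\top A)^{1/2}=\Sigma Q^\top$. Multiplying \eqref{hsgd} by $Q^\top$ therefore yields \eqref{eq:Y}.

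The formulas printed in the arXiv version of \citet{JK2024} have the opposite sign in $\beta$ and an additional term in $\alpha$. This has no bearing on the theorems: our proofs apply to \eqref{eq:Y} with any $\alpha\in\R^d$ and any $\beta>0$, and neither constant enters $\eta_*$ or $\eta^*$.

\subsection{Random initial values}\label{sm:initial}
Let $X_0$ be independent of the driving noise, and let $\hat Z_0=Z_0$. Conditionally on $X_0$, the processes are those considered above, so each estimate can be integrated over the law of $X_0$.

Inequality \eqref{eq:order} then holds whenever both of its sides are defined. This includes every convex $G$ if $X_0$ is integrable, and every nonnegative convex $G$ without any condition on $X_0$. The constant $C$ in \eqref{eq:growth} does not depend on the starting point, so Theorem~\ref{thm:upper} holds for every initial law. Neither do $k$ and $K$ in \eqref{eq:bounded}, so Theorem~\ref{thm:lower} holds provided $\E[|X_0|^p]<\infty$ for all $p\in(2,\eta_*)$.

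\end{document}
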